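# Solvability of Variational-like Inequalities on Compact Invex Sets under Assumption C

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let η be a continuous kernel on a real Banach space X satisfying Assumption C of Mohan and Neogy, and let M be a non-empty compact invex set, not necessarily convex. We ask whether the variational-like inequality on M has a solution for every upper hemicontinuous invariant pseudomonotone map. This holds for all such kernels if and only if dim X ≤ 2. It holds in every Banach space if η is continuously differentiable. In finite dimensions it suffices that η(·, y) be differentiable at y for each y ∈ M, and then every set y + η(M, y) contains a solution. Differentiability cannot be replaced by local Lipschitz continuity: in dimension six, arbitrarily small Lipschitz perturbations of a real-analytic kernel destroy all solutions for a linear, strongly invariant monotone map.

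**Mathematics Subject Classifications.** 49J40, 47H05, 26B25, 54H25

**Key words:** invex set, Assumption C, invariant pseudomonotone map, variational-like inequality, retract

## 1. Introduction

Hartman and Stampacchia (1966) proved that a variational inequality with a continuous map on a compact convex subset of ℝⁿ has a solution. In a variational-like inequality the difference x − y is replaced by a kernel η(x, y), and the natural domain is an invex set. Existence theorems nevertheless tend to keep the domain convex and to impose affinity or convexity in the first argument of η, so that a KKM or fixed point argument applies; see Parida et al. (1989), Ruiz-Garzón et al. (2003) and, for a relaxed monotonicity, Mahato and Nahak (2012). The theory of invariant monotonicity rests on a different hypothesis, Assumption C of Mohan and Neogy (1995); see Yang et al. (2005) and the critical discussion of Zălinescu (2014).

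The two hypotheses meet in Section 6 of Jabarootian and Zafarani (2006). Those authors prove Minty's lemma twice, for invex sets under Assumption C (Lemma 6.1) and for convex sets with an affine skew kernel (Lemma 6.2). Both versions enter their Theorem 6.1, but their existence result, Theorem 6.2, is proved only in the second setting. This suggests a question that we have not found treated: *does the existence theorem hold on a compact invex set under Assumption C?*

There are general theories for non-convex domains, but they need topological information. Horvath (1991) works with families of contractible sets. Ben-El-Mechaiekh and Kryszewski (1997) work with Lipschitz retracts of non-zero Euler characteristic. See also Behera and Das (2006) and Latif and Ben-El-Mechaiekh (2015). A compact invex set, however, can have Euler characteristic zero and need not be locally connected. For example, the product of a segment with any compact set is invex when η(x, y) is the component of x − y along the segment.

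We answer the question for jointly continuous kernels on X × X.

- The answer is positive for every such kernel exactly when dim X ≤ 2. In ℝ³ there is a counterexample on a solid torus with a skew kernel.
- It is positive in every Banach space for C¹ kernels. In finite dimensions, differentiability in the first argument at the diagonal points of M is enough.
- It is negative for locally Lipschitz kernels when dim X ≥ 6.

The positive results assume nothing about the topology of M beyond compactness. Sections 3 and 4 prove them as theorems on zeros of vector fields. Section 5 contains the counterexamples, and Section 6 gives the existence theorem.

## 2. Preliminaries

Let X be a real Banach space with dual X\*, and let 2^{X\*} be the family of non-empty subsets of X\*. A *kernel* is a map η: X × X → X.

**ASSUMPTION C.** For all x, y ∈ X and t ∈ [0, 1],

$$\eta(y,y+t\eta(x,y))=-t\eta(x,y),\qquad \eta(x,y+t\eta(x,y))=(1-t)\eta(x,y).$$

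We write

$$H_x^t(y)=y+t\eta(x,y),\qquad R_x(y)=H^1_x(y).$$

A set M is *invex* if $H_x^t(y)\in M$ for all x, y ∈ M and t ∈ [0, 1]. The kernel is *skew* if η(x, y) = −η(y, x).

Except in Section 5, where these properties have to be verified, **η is jointly continuous and satisfies Assumption C, and M is non-empty, compact and invex.**

**DEFINITION 2.1.** Let T: M → 2^{X\*}.

1. T is *invariant pseudomonotone* if ⟨u, η(x, y)⟩ ≥ 0 implies ⟨v, η(y, x)⟩ ≤ 0 for all x, y ∈ M, u ∈ T(y) and v ∈ T(x).
2. T is *strongly invariant monotone* if there is α > 0 such that, for all such x, y, u, v,
$$\langle u,\eta(x,y)\rangle+\langle v,\eta(y,x)\rangle\le-\alpha(\|\eta(x,y)\|^2+\|\eta(y,x)\|^2).$$
3. T is *upper hemicontinuous* if its restriction to each segment contained in M is upper semicontinuous for the weak\* topology.

Property (2) implies property (1). The problem we study is

(VLI) find y ∈ M such that for each x ∈ M there is u ∈ T(y) with ⟨u, η(x, y)⟩ ≥ 0.

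**DEFINITION 2.2.** The *leaf* of y ∈ M is the compact set L(y) = y + η(M, y) ⊂ M. An *η-field* on a compact set S ⊂ M is a map

$$V(y)=\sum_{i=1}^m\varphi_i(y)\,\eta(x_i,y),\qquad y\in S,$$

where $x_i\in M$ and the continuous functions $\varphi_i:S\to[0,1]$ have sum 1.

Part (2) of the next lemma is due to Yang et al. (2005).

**LEMMA 2.1.** *Let x, y ∈ X and t ∈ [0, 1].*

1. *η(y, y) = 0 and $\eta(x,R_x(y))=0$.*
2. *η(y + tη(x, y), y) = tη(x, y).*
3. *For y, z ∈ M, we have z ∈ L(y) if and only if $R_z(y)=z$. The set L(y) is star-shaped about y.*
4. *If y ∈ M and η(·, y) has Fréchet derivative $P_y$ at y, then $P_yv=v$ for all v ∈ η(M, y).*

*Proof.* For (1), take t = 0 in the first identity of Assumption C and t = 1 in the second.

For (2), put p = y + tη(x, y). Then η(y, p) = −tη(x, y), so y = p + η(y, p). The first identity now gives η(p, y) = −η(y, p).

Part (3) follows from (2) and invexity. Part (4) follows by differentiating η(y + tv, y) = tv at t = 0. □

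**LEMMA 2.2.** *Let V be an η-field on M. There are continuous maps $F_\varepsilon:M\to M$, 0 < ε ≤ 1, such that*

$$F_\varepsilon(y)=y+\varepsilon V(y)+o(\varepsilon)\quad\text{uniformly on }M.$$

*Proof.* Put

$$F_\varepsilon(y)=H_{x_m}^{\varepsilon\varphi_m(y)}\circ\cdots\circ H_{x_1}^{\varepsilon\varphi_1(y)}(y).$$

All intermediate points lie in M and are within $\varepsilon\max_{M\times M}\|\eta\|$ of y. The expansion follows from the uniform continuity of η on M × M. □

We also need three known topological results. A continuous map π: E → S is a *Serre microfibration* if the following holds for every closed finite-dimensional ball D: whenever h: D × [0, 1] → S is continuous and a lift of h(·, 0) is given, that lift extends to a lift of h on D × [0, τ] for some τ > 0.

**LEMMA 2.3.**

1. (Borsuk, 1967; see also Hatcher, 2002, Theorem A.7.) *Let S ⊂ ℝⁿ be compact and contractible. Suppose that every neighbourhood U in S of a point contains a neighbourhood of that point whose inclusion in U is null-homotopic. Then S is a retract of ℝⁿ.*
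2. (Weiss, 2005, Lemma 2.2.) *A Serre microfibration with weakly contractible fibres is a Serre fibration.*
3. (Eilenberg, 1936.) *If K ⊂ ℂ is compact with connected complement, then every continuous map K → ℂ∖{0} has a continuous logarithm.*

## 3. Differentiable Kernels and Zeros of η-Fields

We begin with the finite-dimensional case. Although M may be very irregular, its leaves are not.

**LEMMA 3.1.** *If X = ℝⁿ, then every leaf is a retract of ℝⁿ.*

*Proof.* The leaf S = L(y₀) is compact and star-shaped, hence contractible. Fix a ∈ S and put $y_s=y_0+s(a-y_0)$. Since η(a, y₀) = a − y₀, Assumption C gives $R_a(y_s)=a$ for s ∈ [0, 1].

For b ∈ S and s ∈ [0, 1], define

$$G_1(b,s)=R_{R_b(y_s)}(y_0),\qquad G_2(b,s)=R_{a+(1-s)\eta(b,a)}(y_0).$$

These maps are continuous and take values in S. They satisfy

$$G_1(b,0)=b,\qquad G_1(b,1)=G_2(b,0),\qquad G_2(b,1)=a.$$

Moreover $G_1(a,s)=G_2(a,s)=a$ for all s. By compactness of [0, 1], these homotopies contract a sufficiently small neighbourhood of a inside any prescribed neighbourhood. Now apply Lemma 2.3(1). □

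**THEOREM 3.1.** *Let X = ℝⁿ, y₀ ∈ M and S = L(y₀). Suppose that η(·, y) is differentiable at y for every y ∈ S. Then every η-field on S has a zero.*

*Proof.* Suppose that V is an η-field on S with no zero. Using the Euclidean inner product, put

$$A(y)=\{z\in L(y):\langle V(y),z-y\rangle>0\},\qquad E=\{(y,z):y\in S,\ z\in A(y)\}.$$

Let π: E → S be the first projection.

*Step 1: π is a Serre microfibration.* Let h: D × [0, 1] → S be continuous, and let p ↦ (h(p, 0), z(p)) be a lift of h(·, 0). Consider

$$(p,t)\mapsto\big(h(p,t),\,R_{z(p)}(h(p,t))\big).$$

Its second component lies in L(h(p, t)) and equals z(p) at t = 0. By compactness of D, the strict inequality defining E persists for all small t.

*Step 2: each A(y) is weakly contractible.* Since ⟨V(y), V(y)⟩ > 0, we have $\langle V(y),\eta(x_i,y)\rangle>0$ for some i. Thus A(y) is non-empty.

Let K ⊂ A(y) be compact and non-empty, and fix z₀ ∈ K. For 0 < ε ≤ 1, radial shrinking inside A(y) deforms the inclusion of K to the map z ↦ y + ε(z − y). For z ∈ K and s ∈ [0, 1], put

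$$w(z,s)=H_{z_0}^{\varepsilon s}\big(y+\varepsilon(1-s)(z-y)\big)\in M,\qquad v(z,s)=(1-s)(z-y)+s(z_0-y).$$

By continuity of η, we have w(z, s) = y + εv(z, s) + o(ε), uniformly in (z, s). Lemma 2.1(4) gives $P_yv(z,s)=v(z,s)$. Therefore

$$R_{w(z,s)}(y)=y+\varepsilon v(z,s)+o(\varepsilon)$$

uniformly in (z, s). The numbers ⟨V(y), v(z, s)⟩ have a positive lower bound. Hence, for small ε, the map $(z,s)\mapsto R_{w(z,s)}(y)$ is a homotopy in A(y). It joins z ↦ y + ε(z − y) to the constant y + ε(z₀ − y). Thus the inclusion of every compact subset of A(y) is null-homotopic.

*Step 3.* By Lemma 2.3(2), π is a Serre fibration. Choose a closed ball D ⊃ S and, by Lemma 3.1, a retraction r: D → S. The map r is homotopic to a constant and the fibres are non-empty, so r lifts. That is, there is a continuous F: D → M with F(p) ∈ A(r(p)) for all p.

By Brouwer's theorem there is p ∈ D with $p=R_{F(p)}(y_0)$. This point belongs to S, so r(p) = p. Lemma 2.1(1) gives η(F(p), p) = 0. On the other hand F(p) ∈ A(p), so η(F(p), p) = F(p) − p ≠ 0. This is a contradiction. □

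In infinite dimensions we replace Lemma 3.1 by a coincidence theorem. For η(x, y) = x − y it is Schauder's theorem for compact convex sets. The proof follows the usual partition-of-unity scheme, and Assumption C supplies an error estimate independent of the number of points used.

**THEOREM 3.2.** *Suppose that $\|\eta(x,y)-\eta(x,y')\|\le\Lambda\|y-y'\|$ for all x, y, y′ ∈ M. Then for every continuous F: M → M there is y ∈ M with η(F(y), y) = 0.*

*Proof.* For δ > 0, put

$$\omega(\delta)=\sup\{\|\eta(x,y)-\eta(x',y)\|:x,x',y\in M,\ \|x-x'\|\le\delta\}.$$

Then ω(δ) → 0 as δ → 0. Choose $z_1,\dots,z_N\in M$ and a continuous partition of unity $\psi=(\psi_1,\dots,\psi_N)$ on M such that $\psi_j(x)>0$ implies $\|x-z_j\|<\delta$.

Fix y₀ ∈ M. For θ in the standard simplex of $\mathbb R^N$, put

$$t_j=\frac{\theta_j}{\max_k\theta_k},\qquad y_j=H_{z_j}^{t_j}(y_{j-1}),\qquad\rho(\theta)=y_N.$$

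The map ρ is continuous with values in M. By Brouwer's theorem, some θ satisfies θ = ψ(F(ρ(θ))). For this θ, let y = ρ(θ), x = F(y) and $e_j=\|\eta(x,y_j)\|$.

If $t_j>0$, then $\|x-z_j\|<\delta$. So for every j,

$$\|y_j-H_x^{t_j}(y_{j-1})\|\le t_j\,\omega(\delta).$$

Assumption C and the Lipschitz condition give

$$e_j\le(1-t_j)e_{j-1}+t_j\Lambda\omega(\delta).$$

At least one $t_j$ equals 1. For that index $e_j\le\Lambda\omega(\delta)$, and the recursion preserves this bound afterwards. Hence ‖η(F(y), y)‖ ≤ Λω(δ). Let δ → 0 and use the compactness of M. □

**THEOREM 3.3.** *Let X be any real Banach space and let η be continuously Fréchet differentiable. Then every η-field on M has a zero.*

*Proof.* The kernel is locally Lipschitz, hence Lipschitz on the compact set M × M. By continuity of its derivative and compactness, the operators $P_y$, y ∈ M, are uniformly bounded, and

$$\eta(x,y)=P_y(x-y)+o(\|x-y\|)\quad\text{uniformly for }y\in M.$$

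Let V be an η-field on M. Lemma 2.1(4) gives $P_yV(y)=V(y)$. So the maps of Lemma 2.2 satisfy

$$\eta(F_\varepsilon(y),y)=\varepsilon V(y)+o(\varepsilon)\quad\text{uniformly on }M.$$

By Theorem 3.2, the left side vanishes at some $y_\varepsilon\in M$. Thus $V(y_\varepsilon)\to0$ as ε → 0, and any cluster point of $(y_\varepsilon)$ is a zero of V. □

## 4. Continuous Kernels in Dimension Two

In the plane no differentiability is required. The reason is that the kernel must vanish on any hole of M.

**LEMMA 4.1.** *Let X = ℝⁿ and let U be a bounded component of X∖M. Then η(x, p) = 0 for all x ∈ M and $p\in\overline U$.*

*Proof.* Fix x ∈ M and p ∈ U. Since ∂U ⊂ M, the homotopy $H_x^t$ maps ∂U into M, and so avoids p there. Hence the Brouwer degree satisfies

$$\deg(R_x,U,p)=\deg(\mathrm{id},U,p)=1.$$

Thus $p=R_x(q)$ for some q, and η(x, p) = 0 by Lemma 2.1(1). Continuity extends this to $\overline U$. □

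**THEOREM 4.1.** *If dim X ≤ 2, then every η-field on M has a zero.*

*Proof.* A kernel on ℝ extends to ℝ² by ignoring the second coordinates and giving it second component zero. We may therefore assume X = ℝ² = ℂ.

Suppose that an η-field V on M has no zero. By Lemma 4.1, V would vanish on the boundary of any bounded component of X∖M. So X∖M is connected. By Lemma 2.3(3) and Tietze's theorem, V extends to a continuous map W: ℂ → ℂ∖{0}.

Use Lemma 2.2 to fix ε so small that, for every y ∈ M, the oriented segment from y to $F_\varepsilon(y)$ is non-degenerate and makes an angle less than π/8 with W at each of its points. By compactness there is γ > 0 such that, after moving the terminal point by less than γ, each such segment is still non-degenerate and the angle is still less than π/4.

Take an orbit $y_{k+1}=F_\varepsilon(y_k)$ in M, and choose k < l with $|y_k-y_l|<\gamma$. The closed polygon

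$$y_k,\ y_{k+1},\ \dots,\ y_{l-1},\ y_k$$

makes an angle less than π/4 with W along every edge. In particular it turns by less than π/2 at each vertex, so it is locally injective. Stopping at its first self-intersection, we obtain a simple closed polygon with the same angle property.

At each vertex of this polygon, both adjacent directions lie within π/4 of W. Hence the winding number of W along the polygon equals the turning number of the polygon, which is ±1. This is impossible, because W has no zero in the plane. □

## 5. Strong Invariant Monotonicity without Solvability

We now show that the restrictions in Sections 3 and 4 cannot simply be dropped. Euclidean spaces are identified with their duals.

**THEOREM 5.1.** *On ℝ³ there are a continuous, skew, translation-invariant kernel satisfying Assumption C, a compact invex solid torus M, and a polynomial map T that is strongly invariant monotone on M, for which (VLI) has no solution.*

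*Proof.* Let **1** = (1, 1, 1), σ = y₁ + y₂ + y₃ and r = |y|² − σ²/3. Thus r is the squared distance from y to the axis ℝ**1**. Put

$$f(y)=\sigma^2+\tfrac12(r-1)^2,\qquad M=\{f\le\tfrac14\},\qquad T(y)=\nabla f(y)+\mathbf 1\times y.$$

The set M is a solid torus that misses the axis. The i-th component of **1** × y does not depend on $y_i$, so

$$\partial_iT_i=\partial_i^2f=2+\tfrac43(r-1)+(\partial_ir)^2\ge\tfrac23. \tag{5.1}$$

Choose a coordinate cube containing M. Let ℓ ≥ 1 be a Lipschitz constant on this cube, for the maximum norm, of f and of each $T_i$. Define

$$a(m)=3\ell(m+\sqrt m),\qquad m_i(d)=\max_{j\ne i}|d_j|,$$

$$g_i(d)=\operatorname{sgn}(d_i)\,\big(|d_i|-a(m_i(d))\big)_+,\qquad\eta(x,y)=g(x-y).$$

The map g is continuous and odd. It has at most one non-zero component at each point, and $g(se_i)=se_i$ for the coordinate vectors $e_i$.

*Assumption C.* There is nothing to check when η(x, y) = 0. Suppose that d = x − y and $g(d)=se_i\neq0$, and put $m=m_i(d)$. The first identity follows from $g(-tse_i)=-tse_i$.

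The i-th coordinate of $d-tse_i$ equals $\operatorname{sgn}(s)\,(a(m)+(1-t)|s|)$, and its other coordinates are those of d. Since a(m) ≥ m, we obtain $g(d-tse_i)=(1-t)se_i$. This is the second identity.

*Invexity.* Keep this notation, with x, y ∈ M. Put $x'=y+d_ie_i$, a point of the cube, and $y'=y+tse_i$. Then y′ lies between y and x′, and

$$|x'-y'|\ge3\ell\sqrt m,\qquad f(x')\le f(x)+\ell m.$$

Suppose that f(y′) > f(y). By convexity of f along this coordinate line, its derivative at y′ in the direction $\operatorname{sgn}(s)e_i$ is non-negative. Then (5.1) gives

$$f(x')\ge f(y')+\tfrac13|x'-y'|^2\ge f(y')+\ell m,$$

so f(y′) ≤ f(x). In either case y′ ∈ M.

*Monotonicity.* By (5.1), $\operatorname{sgn}(s)(T_i(x')-T_i(y))\ge\frac23|d_i|$. Also $|T_i(x)-T_i(x')|\le\ell m\le\frac13|d_i|$. Hence

$$\langle T(y),\eta(x,y)\rangle+\langle T(x),\eta(y,x)\rangle=-s\,(T_i(x)-T_i(y))\le-\tfrac13|s||d_i|\le-\tfrac13s^2.$$

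Thus T is strongly invariant monotone with α = 1/6.

*Absence of solutions.* Let y ∈ M. Since f is invariant under rotations about the axis, ∇f(y) is orthogonal to the non-zero vector **1** × y. Thus T(y) ≠ 0.

If f(y) < 1/4, choose any i with $T_i(y)\ne0$. If f(y) = 1/4, then ∇f(y) ≠ 0, because the only critical points of f off the axis have σ = 0 and r = 1. In that case ⟨T(y), ∇f(y)⟩ = |∇f(y)|² > 0, and we choose i with $T_i(y)\,\partial_if(y)>0$.

In both cases $x=y-t\operatorname{sgn}(T_i(y))e_i$ belongs to M for small t > 0, and

$$\langle T(y),\eta(x,y)\rangle=-t|T_i(y)|<0.\qquad\square$$

The kernel just constructed is only Hölder continuous. The next example separates Lipschitz continuity from differentiability. Its use of quaternions was suggested by the Hopf-type fibrations of Euclidean space by affine subspaces; see Ovsienko and Tabachnikov (2013).

**THEOREM 5.2.** *On ℝ⁶ there are a compact set M, a linear map T, and locally Lipschitz kernels $\eta_\delta$, 0 ≤ δ < 1, with the following properties.*

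1. *Each $\eta_\delta$ satisfies Assumption C. With respect to each $\eta_\delta$, the set M is invex and T is strongly invariant monotone on M.*
2. *The kernel η₀ is real-analytic, and $\eta_\delta\to\eta_0$ in the Lipschitz norm on bounded sets as δ → 0.*
3. *Problem (VLI) is solvable if and only if δ = 0.*

*Proof.* Identify ℝ⁶ with ℂ × ℍ, where ℍ = ℂ ⊕ ℂj denotes the quaternions. Put

$$\phi(\rho e^{i\theta})=\rho\,e^{i(\theta+\delta\sin2\theta)}.$$

Then |φ(u)| = |u|, and φ(su) = sφ(u) for all real s. The map φ − id has Lipschitz constant O(δ).

For y = (b, z) and x = (b′, z′), set

$$u=b'-b,\qquad N=1+|b|^2,\qquad\omega=\bar bu+\phi(u)j,\qquad\eta_\delta(x,y)=\Big(u,\frac{z\omega}{N}\Big).$$

These kernels are locally Lipschitz and satisfy (2). Finally, let

$$M=\{(b,z):|b|\le1,\ |z|^2=1+|b|^2\},\qquad T(b,z)=(2b,\,zj).$$

*Invexity and Assumption C.* We have |ω|² = N|u|². With q = 1 + tω/N, it follows that

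$$H_x^t(y)=(b+tu,\,zq),\qquad1+|b+tu|^2=N|q|^2,\qquad\omega\bar q=\omega+t|u|^2.$$

The first two identities show that M is invex.

Let x″ be any point whose first coordinate is b + tu + su, with s real. For the pair $(x'',H_x^t(y))$, the quaternion ω is replaced by $s(\omega+t|u|^2)=s\omega\bar q$. Since q commutes with ω,

$$\eta_\delta(x'',H_x^t(y))=\Big(su,\frac{zq\,s\omega\bar q}{N|q|^2}\Big)=s\,\eta_\delta(x,y).$$

Taking x″ = y with s = −t, and x″ = x with s = 1 − t, gives Assumption C.

*Monotonicity.* For x, y ∈ M we have |z|² = N. Therefore $\|\eta_\delta(x,y)\|^2=2|u|^2$ and

$$\langle T(y),\eta_\delta(x,y)\rangle=2\operatorname{Re}(\bar bu)+\operatorname{Re}\phi(u). \tag{5.2}$$

Adding (5.2) to the same expression with x and y interchanged gives −2|u|². Thus T is strongly invariant monotone with α = 1/2.

*Solvability.* If δ = 0, then (5.2) vanishes identically at b = −1/2, so (VLI) is solvable.

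Let δ > 0. The function Re φ is not real-linear: its values at 1, i and $e^{i\pi/4}$ are 1, 0 and cos(π/4 + δ). So for every b, the right side of (5.2) is a non-zero, odd, homogeneous function of u. It therefore takes negative values at arbitrarily small u.

If |b| < 1, every small u arises from some x ∈ M, so y is not a solution. If |b| = 1, take u = −b; then (5.2) is at most −1. Hence there is no solution. □

**REMARK 5.1.** The set M in Theorem 5.2 is homeomorphic to the product of a disc and a 3-sphere, so its Euler characteristic is zero. Solvability for η₀ is thus a property of the kernel, and does not follow from the topology of M.

## 6. Applications

We now pass from η-fields to variational-like inequalities. The first step of the following proof is the Minty argument of Jabarootian and Zafarani (2006, Lemma 6.1).

**LEMMA 6.1.** *Let T: M → 2^{X\*} be invariant pseudomonotone and upper hemicontinuous, or else single-valued and norm continuous. If a compact set S ⊂ M contains no solution of (VLI), then some η-field on S has no zero.*

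*Proof.* We claim that for each y ∈ S there are x ∈ M and a neighbourhood U of y in M such that

$$\langle u,\eta(x,y')\rangle<0\quad\text{for all }y'\in U\text{ and }u\in T(y'). \tag{6.1}$$

Since y is not a solution, some h ∈ η(M, y) satisfies ⟨u, h⟩ < 0 for all u ∈ T(y). For continuous single-valued T, the claim follows at once.

In the other case, upper hemicontinuity gives t ∈ (0, 1] and v ∈ T(x), where x = y + th ∈ M, with ⟨v, h⟩ < 0. By Assumption C, η(y, x) = −th, so ⟨v, η(y, x)⟩ > 0. Hence ⟨v, η(y′, x)⟩ > 0 for all y′ near y. Invariant pseudomonotonicity now yields (6.1).

Cover S by finitely many such neighbourhoods, and take a subordinate partition of unity. The resulting η-field V satisfies ⟨u, V(y)⟩ < 0 for all y ∈ S and u ∈ T(y). In particular it has no zero. □

**THEOREM 6.1.** *Let X be a real Banach space, η: X × X → X a continuous kernel satisfying Assumption C, and M a non-empty compact invex set. Let T: M → 2^{X\*} be invariant pseudomonotone and upper hemicontinuous, or else single-valued and norm continuous. Then (VLI) has a solution in each of the following cases:*

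1. *dim X ≤ 2;*
2. *η is continuously Fréchet differentiable;*
3. *dim X < ∞ and, for some y₀ ∈ M, the map η(·, y) is differentiable at y for every y ∈ L(y₀).*

*In case (3) there is a solution in L(y₀).*

*Proof.* Combine Lemma 6.1 with Theorems 4.1, 3.3 and 3.1, respectively. □

**COROLLARY 6.1.** *For a real Banach space X, the following assertions are equivalent:*

(a) *Problem (VLI) is solvable for every continuous kernel satisfying Assumption C, every non-empty compact invex set, and every upper hemicontinuous invariant pseudomonotone map.*

(b) *dim X ≤ 2.*

*If dim X ≥ 3, then (a) fails even for skew kernels. If dim X ≥ 6, it fails even for locally Lipschitz kernels. In both cases T can be taken single-valued, continuous and strongly invariant monotone.*

*Proof.* Theorem 6.1 gives (b) ⇒ (a). For the other assertions, place the example of Theorem 5.1 or Theorem 5.2 in a subspace Y of dimension three or six. Let Π: X → Y be a bounded projection. Use the same set M, the kernel η(Πx, Πy), and the map y ↦ T(y) ∘ Π. All the required properties are preserved, with a possibly different constant α. □

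**REMARK 6.1.** Theorem 6.1 is the counterpart under Assumption C, for compact sets, of Theorem 6.2 of Jabarootian and Zafarani (2006). It does not require convexity of M, affinity of η or skewness of η. It does require joint continuity of η, and we do not treat their coercive non-compact case.

**REMARK 6.2.** Every counterexample with a continuous kernel must have two features of those in Section 5.

First, M cannot be convex. If it is, then y ↦ y + V(y) maps M into itself for every η-field V, and Schauder's theorem gives a zero of V.

Second, T cannot be the Clarke subdifferential of a locally Lipschitz function f. A minimizer y of f on M satisfies f°(y; η(x, y)) ≥ 0 for all x ∈ M, and therefore solves (VLI).

**REMARK 6.3.** We do not know whether locally Lipschitz counterexamples exist in dimension three, and we have not determined the least dimension in which they do. We also do not know whether the pointwise differentiability in Theorem 6.1(3) suffices in infinite dimensions.
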